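\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Al}{A_n^{(\ell)}}
\newcommand{\Pl}{P^{(\ell)}}
\newcommand{\xh}{\widehat x}

\begin{document}
\title{A Priori Error Bounds for the Arnoldi--Tikhonov Method with Random Noise under a Range Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error estimate of Ramlau and Reichel for Arnoldi--Tikhonov regularization contains the distance between the discretized operator and its Arnoldi approximation. This paper bounds that distance a priori, in terms of singular values, for matrices that need not be normal or diagonalizable. We assume that the range of the adjoint operator lies in the range of the operator, that the noise in the data is random and isotropic, and that the matrix has no large eigenvalue of geometric multiplicity two or more. A tiny Gaussian perturbation secures the last condition. The bound holds with high probability, and both its error factor and its step count are sharp in the worst case up to constant factors. For singular values of size $O(j^{-a})$, and for sufficiently accurate discretizations whose size and separation from multiple eigenvalues are polynomial in the noise level $\delta$, the discrepancy principle then gives the optimal rate for source exponents $0<\nu\le1/2$ after $\delta^{-1/(a(2\nu+1))-o(1)}$ steps. No method that avoids the adjoint has a smaller exponent on this class. The class contains equations for which every method based on the same Krylov subspaces fails with exact data.
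\end{abstract}

\section{Introduction}\label{sec1}
Let $A$ be a compact injective linear operator on a real Hilbert space $\X$, and consider the equation
\begin{equation}\label{eq}
Ax=y
\end{equation}
with solution $\xh$. Only an approximation of $y$ with an error of size $\delta$ is given. The Arnoldi--Tikhonov method \cite{CMRS} replaces $A$ by a matrix $A_n\in\R^{n,n}$, carries out $\ell$ steps of the Arnoldi process with the noisy data as initial vector, and applies Tikhonov regularization with the resulting matrix $\Al$ of rank at most $\ell$. It never uses the adjoint.

Ramlau and Reichel \cite{RR} estimated the error of this method in terms of $\delta$ and
\begin{equation}\label{hl}
h_\ell=\|A_n-\Al\|;
\end{equation}
see \cite{BDFR} for an iterated version. They evaluate $h_\ell$ numerically, and they point out \cite[Remark 4.10]{RR} that no bound for $\|A-\Al\|$ is at hand, because the Arnoldi process depends on its initial vector. Their theory therefore leaves open whether any $\ell\ll n$ suffices, although this is the reason for using the method. One would like $h_\ell$ to be comparable to the singular value $\sigma_{\ell+1}(A_n)$, which is the least possible error for rank $\ell$. Three obstacles stand in the way:
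\begin{enumerate}
\item[(i)] {\it The adjoint.} The Arnoldi process explores the range of $A$, whereas $h_\ell$ measures how well it approximates the range of $A^*$.
\item[(ii)] {\it The initial vector.} The data may lie in an invariant subspace that is orthogonal to $\xh$.
\item[(iii)] {\it Multiple eigenvalues.} A Krylov subspace does not contain two independent eigenvectors for one eigenvalue.
\end{enumerate}

We show that nothing else has to be excluded. For (i), we assume that $\|Ax\|\le M\|A^*x\|$. This holds when the smoothing condition of Natterer \cite{Na}, on which \cite{RR} is based, is satisfied by both $A$ and $A^*$. For (ii), we assume that the noise is random, as it is in the experiments of \cite{RR}. For (iii), we use the distance $d$ from $A_n$ to matrices with a large, geometrically multiple eigenvalue. Our main result, Theorem \ref{main}, states that with high probability, and up to a term caused by discretization,
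\[
h_\ell\le 73M^2\exp\big(\sqrt{2L\log M}\big)\,\rho\qquad\mbox{for all }\ell\ge6\Lambda L.
\]
Here $\Lambda$ counts the singular values above $\rho$ with logarithmic weights, and $L$ is a logarithm through which alone $n$, $\delta$, and $d$ enter. The exponential factor, including the constant $2$, and the order $\Lambda L$ cannot be improved.

When $\sigma_j(A)=O(j^{-a})$, the discretization error is at most $\delta^q$ with $q>1$, and $n$ and $1/d$ are polynomial in $1/\delta$, this yields the missing estimate
\[
\|A-\Al\|\le\delta^{-o(1)}(\ell^{-a}+\delta^q).
\]
The condition on $d$ can be dropped if a tiny Gaussian vector is added to each matrix-vector product. It follows that, with high probability, the Arnoldi--Tikhonov method with the discrepancy principle is order optimal for source exponents $0<\nu\le1/2$. Its number of steps is optimal for this class of operators, up to a factor $\delta^{-o(1)}$, among all methods that do not use $A^*$. The noise is essential. For the operator of Example 2.2 the method fails with exact data, but converges at the optimal rate with random noise.

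Low-rank approximation by Krylov methods has been analyzed for symmetric matrices and for methods that use the adjoint. Huang and Jia \cite{HJ} and Jia \cite{Jia} treat ill-posed problems. The closest result is due to Meyer, Musco, and Musco \cite{MMM}. They prove near-optimality of Krylov subspaces generated by $A_nA_n^*$ and one random vector, with a logarithmic dependence on singular value gaps, and they remove this dependence by a random perturbation. For the Arnoldi process, Novati \cite{No} relates the subdiagonal entries of the Hessenberg matrix to the singular values, and Beattie, Embree, and Rossi \cite{BER} study convergence to spectral subspaces. Neither quantity controls $h_\ell$; indeed, our matrices may be nilpotent. Caruso, Michelangeli, and Novati \cite{CMN} investigate obstacle (ii). Limitations of computing without the adjoint are established in \cite{BHOT,DEM,HHT}. Boull\'e et al.\ \cite{BHOT} also approximate $A$ without its adjoint when a basis suited to the range of $A^*$ is known beforehand. We know of no earlier a priori bound for \eqref{hl} in terms of singular values for nonnormal matrices.

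The assumptions on the operator, its discretization, and the noise are collected in Section \ref{sec2}. Section \ref{sec3} proves the bound for $h_\ell$ and its sharpness. Section \ref{sec4} draws the consequences for equation \eqref{eq}. Section \ref{sec5} discusses examples, and Section \ref{sec6} lists some questions that remain.

\section{Discretization of the operator and the data}\label{sec2}
Throughout, $\|\cdot\|$ denotes the Hilbert space norm or the induced operator norm, singular values are in nonincreasing order, and arithmetic is exact. We consider operators that satisfy
\begin{eqnarray}
\|Ax\|&\le&M\|A^*x\|,\qquad x\in\X,\label{range}\\
\sigma_j(A)&\le&c_0j^{-a},\qquad\quad j\ge1,\label{decay}
\end{eqnarray}
with $M\ge1$ and $a,c_0>0$. By a theorem of Douglas \cite{Do}, inequality \eqref{range} holds for some $M$ if and only if $\mathcal R(A^*)\subset\mathcal R(A)$.

Example 2.1. Natterer's condition is $\|Ax\|\sim\|x\|_{\mathcal H^{-l}}$ for a Sobolev space $\mathcal H^{-l}$. If it also holds for $A^*$, then \eqref{range} follows. This is the case for every elliptic pseudodifferential operator of order $-l<0$ on a closed manifold $\Omega$ such that $A$ and $A^*$ are injective. Then \eqref{decay} holds with $a=l/\dim\Omega$. Nothing is required of the spectrum or the numerical range. $~~\Box$

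Example 2.2. Let $\X=\ell^2(\mathbb Z)$ and
\begin{equation}\label{shift}
Ae_j=(1+|j|)^{-a}e_{j+1},\qquad j\in\mathbb Z.
\end{equation}
Then \eqref{range} and \eqref{decay} hold with $M=c_0=2^a$. For $\xh=e_0$ we have $y=e_1$, and all vectors $A^jy$ are orthogonal to $\xh$. The same is true for the data $e_1+\delta e_2$. Weighted shifts are standard examples of the failure of Krylov methods; see \cite{CMN}. $~~\Box$

Let $\X_n\subset\X$ have dimension $n\ge3$, and let $P_n$ be the orthogonal projector onto $\X_n$. An orthonormal basis identifies $\X_n$ with $\R^n$. A discretization is an operator $A_n$ on $\X_n$, extended by zero to $\X_n^\perp$; an example is $P_nAP_n$. If $\|A-A_n\|\le\varepsilon_n$, then \eqref{range} implies
\begin{equation}\label{drange}
\|A_nx\|\le M\|A_n^*x\|+\varepsilon\|x\|,\qquad x\in\R^n,
\end{equation}
with $\varepsilon=(M+1)\varepsilon_n$. By Minkowski's inequality, \eqref{drange} extends to $x\in\C^n$.

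The discrete data are
\begin{equation}\label{noise}
y_n^\delta=y_n+\xi,\qquad \xi\mbox{ uniformly distributed on }\{\xi\in\R^n:\|\xi\|=\delta\},
\end{equation}
where $y_n=P_ny$. Thus $\xi$ is a Gaussian vector scaled to a prescribed norm, as in \cite{RR}. The next lemma is the only property of its distribution that the upper bounds use.

\begin{lemma}\label{smallball}
Let $\gamma=\delta/\big(2\sqrt n\,(\|y_n\|+\delta)\big)$. For every unit vector $\psi\in\C^n$ and $s>0$,
\[
\mathbb P\big(|\psi^*y_n^\delta|\le s\|y_n^\delta\|\big)\le s/\gamma.
\]
\end{lemma}

\begin{proof}
The real or the imaginary part of $\psi$ has norm at least $1/\sqrt2$. Let $u$ be this part, normalized. On the event in question, $u^T\xi/\delta$ lies in a fixed interval of length $2\sqrt2\,s(\|y_n\|+\delta)/\delta$. For $n\ge3$, the density of a coordinate of a uniformly distributed unit vector is at most $\sqrt{n/(2\pi)}$.
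\end{proof}

The distance from $A_n$ to the complex matrices for which $\lambda$ is an eigenvalue of geometric multiplicity at least two equals $\sigma_{n-1}(\lambda I-A_n)$. We will need a lower bound for its relative version $\sigma_{n-1}(I-\zeta A_n)$, where $\zeta=1/\lambda$. No condition is imposed on the smallest singular value. The following two lemmas supply such bounds.

\begin{lemma}\label{shiftlem}
Let $Be_j=w_je_{j+1}$ with indices modulo $n$ and $w_j\ge0$. Assume that every set $\{j:w_j>t\}$ consists of cyclically consecutive indices. Then $\sigma_{n-1}(I-\zeta B)\ge1/n$ for all $\zeta\in\C$.
\end{lemma}

\begin{proof}
Renumber cyclically so that $|\zeta|w_j\le1$ for $0\le j<s$ and $|\zeta|w_j>1$ for $s\le j<n$. Let $x_0=x_n=0$ and $f=(I-\zeta B)x$, so that $f_{j+1}=x_{j+1}-\zeta w_jx_j$. Then $|x_{j+1}|\le|x_j|+|f_{j+1}|$ for $j<s$, and $|x_j|\le|x_{j+1}|+|f_{j+1}|$ for $j\ge s$. Hence $|x_j|\le\sqrt n\|f\|$ for all $j$, and $\|x\|\le n\|f\|$ on a subspace of codimension one.
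\end{proof}

The second lemma applies to every matrix. Separating eigenvalues by a small random perturbation is an established technique \cite{BGKS,MMM}. We prove the version that we need.

\begin{lemma}\label{perturb}
Let $B\in\R^{n,n}$, $\|B\|\le\beta$, $0<\eta\le\beta$, and $0<p<1$. Let $G$ have independent standard normal entries, and set $\widetilde B=B+\omega G$ with $\omega=\eta\sqrt p/n$. With probability at least $1-2p$,
\[
\|\widetilde B-B\|\le\eta\qquad\mbox{and}\qquad
\sigma_{n-1}(I-\zeta\widetilde B)\ge\frac{p^{3/2}\eta^2}{160\,n^5\beta^2}\quad\mbox{for all }\zeta\in\C.
\]
\end{lemma}

\begin{proof}
We may take $\beta=1$. Since $\mathbb E\|G\|_F^2=n^2$, the first inequality fails with probability at most $p$.

Fix $\lambda\in\C$ and $0<t\le1$, and let $Z=\lambda I-\widetilde B$. If $\sigma_{n-1}(Z)\le2t$, then $\|ZX\|\le2t$ for some $X\in\C^{n,2}$ with orthonormal columns. By the Cauchy--Binet formula, two rows $i,j$ of $X$ form a matrix whose determinant has modulus at least $1/n$. Its inverse has norm at most $n$. Let $Y\in\C^{n,2}$ have orthonormal columns that are orthogonal to the other $n-2$ columns of $Z$, and let $Y$ depend on those columns only. From $\|Y^*ZX\|\le2t$ we obtain
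\begin{equation}\label{twocol}
\|Y^*Ze_i\|\le2nt,\qquad\|Y^*Ze_j\|\le2nt.
\end{equation}
The map $g\mapsto Y^*g$ from $\R^n$ to $\C^2=\R^4$ has the Gram matrix ${\rm Re}(YY^*)$. This matrix has trace $2$, norm at most $1$, and rank at most $4$, so its second eigenvalue is at least $1/3$. For a fixed pair $i,j$, condition on the other columns. A two-dimensional real projection of $Y^*Ze_i$ is then Gaussian with density at most $3/(2\pi\omega^2)$. Thus the events in \eqref{twocol} are conditionally independent, and each has probability at most $6n^2t^2/\omega^2$. Summation over the pairs gives
\[
\mathbb P\big(\sigma_{n-1}(\lambda I-\widetilde B)\le2t\big)\le18n^6t^4/\omega^4.
\]
The disk $|\lambda|\le4$ has a $t$-net of at most $81/t^2$ points. Take $t=\sqrt p\,\omega^2/(40n^3)$. Then $\sigma_{n-1}(\lambda I-\widetilde B)\ge t$ on the whole disk, except with probability at most $p$. This yields $\sigma_{n-1}(I-\zeta\widetilde B)\ge t/4$ for $|\zeta|\ge1/4$. For $|\zeta|<1/4$, use $\|\widetilde B\|\le2$.
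\end{proof}

\section{The Arnoldi approximation of a matrix}\label{sec3}
In this section $A_n\in\R^{n,n}$ and $y_n\in\R^n$ are arbitrary, and we write $b=y_n^\delta$. The Arnoldi process with initial vector $b$ produces the decomposition
\[
A_nV_{n,\ell}=V_{n,\ell+1}H_{\ell+1,\ell},
\]
in which the columns $v_1,\dots,v_\ell$ of $V_{n,\ell}$ are an orthonormal basis of
$\K_\ell={\rm span}\{b,A_nb,\dots,A_n^{\ell-1}b\}$. Let $\Pl$ be the orthogonal projector onto $\K_\ell$, and let $Q_\ell=I-\Pl$. Then
\[
\Al=V_{n,\ell+1}H_{\ell+1,\ell}V_{n,\ell}^*=A_n\Pl,\qquad h_\ell=\|A_nQ_\ell\|.
\]
We use $\Al=A_n\Pl$ as the definition for all $\ell\ge1$, also after a breakdown.

Fix a level $\rho>0$ and a failure probability $0<p<1$. Assume that, for some $0<d\le1$,
\begin{equation}\label{sep}
\sigma_{n-1}(I-\zeta A_n)\ge d,\qquad\zeta\in\C,\quad|\zeta|\le1/(8\rho).
\end{equation}
With $\gamma$ from Lemma \ref{smallball} and $\sigma_j=\sigma_j(A_n)$, define
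\begin{equation}\label{params}
\Lambda=1+\sum_{\sigma_j>\rho}\log\Big(1+\frac{\sigma_j}\rho\Big),\qquad
\kappa=\max\Big\{1,\frac{\sigma_1}\rho\Big\},\qquad
L=\log\frac{20\Lambda\kappa}{d\gamma p}.
\end{equation}
Note that $L\ge\log20>2.99$.

\begin{theorem}\label{main}
Let \eqref{drange} hold with $M\ge1$ and $\varepsilon\ge0$, and assume \eqref{noise} and \eqref{sep}. With probability at least $1-p$,
\begin{equation}\label{mainbd}
h_\ell\le M^2\exp\big(\sqrt{2L\log M}\big)\,(73\rho+4L\varepsilon)\qquad\mbox{for all }\ell\ge6\Lambda L.
\end{equation}
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item The Krylov subspace nearly contains the vectors $(I-\zeta A_n)^{-1}b$.
\item By \eqref{sep}, the resolvent can be very large in only one direction, and a random vector excites that direction. Hence the whole resolvent is of moderate size modulo $\K_\ell$. Cauchy's formula turns this into bounds for all powers of $A_n$.
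\item Condition \eqref{drange} leads from a high power back to the first one. This takes a root of the factor lost in the second step.
\end{enumerate}

Let $T=A_n/(2\rho)$ and $R(z)=(I-zT)^{-1}$. Let $z_1,\dots,z_N$ be the numbers $2\rho/\lambda$, where $\lambda$ runs through the eigenvalues of $A_n$ with $|\lambda|>4\rho$, repeated according to algebraic multiplicity. The first step uses classical determinant estimates for resolvents; cf.\ Nevanlinna \cite{Ne}.

\begin{lemma}\label{resolvent}
We have $N\le3\Lambda/2$. For $|z|\le1/4$ with $z\notin\{z_1,\dots,z_N\}$,
\[
\|R(z)\|\le K(z),\qquad\|Q_\ell R(z)b\|\le4^{-\ell}K(z)\|b\|,\qquad
K(z):=\frac{2e^{3\Lambda}}{\prod_{i=1}^N|z-z_i|}.
\]
\end{lemma}

\begin{proof}
Split the singular value decomposition as $T=T_1+T_2$, where $T_1$ contains the singular values larger than $1/2$. For $|z|\le1$ we have $\|(I-zT_2)^{-1}\|\le2$ and
\[
I-zT=(I-zT_2)(I-F(z)),\qquad F(z)=z(I-zT_2)^{-1}T_1.
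\]
Since $\sigma_j(F)\le2\sigma_j(T_1)$, it follows that $\prod_j(1+\sigma_j(F))\le e^\Lambda$. This product bounds both the modulus of $D(z)=\det(I-F(z))$ and the norm of the adjugate of $I-F(z)$. Hence $D$ and $DR$ are holomorphic on the closed unit disk, and
\begin{equation}\label{det}
D(0)=1,\qquad|D(z)|\le e^\Lambda,\qquad\|D(z)R(z)\|\le2e^\Lambda.
\end{equation}
The zeros of $D$ in $|z|<1/2$ are the $z_i$. Jensen's formula gives $N\log2\le\Lambda$.

Divide $D$ by the Blaschke product of the disk $|z|<1/2$,
\[
D(z)=D_0(z)\prod_{i=1}^N\frac{\frac12(z-z_i)}{\frac14-\bar z_iz}.
\]
In this disk $D_0$ has no zeros and $|D_0|\le e^\Lambda$, and $|D_0(0)|\ge1$. Harnack's inequality for $\Lambda-\log|D_0|$ shows that $|D_0(z)|\ge e^{-2\Lambda}$ for $|z|\le1/4$. For these $z$, the $i$th Blaschke factor has modulus at least $|z-z_i|$. Therefore $|D(z)|\ge e^{-2\Lambda}\prod_i|z-z_i|$, and the first bound follows from \eqref{det}.

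Finally, $Q_\ell T^jb=0$ for $j<\ell$. Thus $D(z)Q_\ell R(z)b$ vanishes to order $\ell$ at the origin. By the Schwarz lemma its norm is at most $2e^\Lambda|z|^\ell\|b\|$. This gives the second bound.
\end{proof}

The clustering of the eigenvalues is measured by
\begin{equation}\label{S}
S=\max_{|z|\le1/4}\ \sum_{i=1}^N\log\frac1{\max\{|z-z_i|,r\}},\qquad r=e^{-3L}.
\end{equation}
Lemma \ref{resolvent} shows that $0\le S\le4.5\Lambda L$. Consequently,
\begin{equation}\label{l0}
\ell_0:=3\Lambda+S+1\le6\Lambda L.
\end{equation}
The second step does not use \eqref{drange}.

\begin{proposition}\label{powers}
Assume \eqref{noise} and \eqref{sep}. There is a spectral projector $\Pi$ of $A_n$, possibly zero, such that with probability at least $1-p$,
\begin{equation}\label{powbd}
\|Q_\ell\Pi\|\le\frac1{4\kappa},\qquad
\|Q_\ell(I-\Pi)A_n^m\|\le3Le^L(16\rho)^m
\end{equation}
for all $\ell\ge\ell_0$ and $m\ge0$.
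\end{proposition}

\begin{proof}
The left-hand sides are nonincreasing in $\ell$, so we fix $\ell=\lceil\ell_0\rceil$ and write $Q=Q_\ell$.

Since $4rN<1/8$, there is a $t\in[1/8,1/4]$ with $|t-|z_i||\ge2r$ for all $i$. Let $\Gamma_0$ be the circle $|z|=t$. Let $\Gamma_1$ be the positively oriented boundary of the union of the disks $|z-z_i|<r$ with $|z_i|<t$. It lies inside $\Gamma_0$ and has length at most $2\pi rN$. Since $|z_i|\ge2/\kappa$ and $r\le1/\kappa$, we have $|z|\ge1/\kappa$ on these disks. Neither contour depends on the noise, and both have distance at least $r$ from every $z_i$. With $K=2e^{3\Lambda+S}\le4^\ell$, Lemma \ref{resolvent} gives
\begin{equation}\label{oncontour}
\|R(z)\|\le K,\qquad\|QR(z)b\|\le\|b\|,\qquad z\in\Gamma_0\cup\Gamma_1.
\end{equation}

Fix $z$ on one of the contours. By \eqref{sep}, the second largest singular value of $R(z)$ is at most $1/d$. Hence
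\[
R(z)=R_0+\varphi\psi^*,\qquad\|R_0\|\le1/d,\qquad\|\psi\|=1,
\]
where $R_0$, $\varphi$, and $\psi$ are deterministic. We apply this identity to $b$ and use \eqref{oncontour}:
\[
|\psi^*b|\,\|Q\varphi\|\le\|QR(z)b\|+\|R_0b\|\le2\|b\|/d.
\]
It follows that
\[
\|QR(z)\|\le\min\Big\{K,\frac{3\|b\|}{d\,|\psi^*b|}\Big\}.
\]
Lemma \ref{smallball} and the inequality $1+\log K\le7\Lambda L$ now yield
\begin{equation}\label{expect}
\mathbb E\|QR(z)\|\le\int_0^K\min\Big\{1,\frac3{d\gamma u}\Big\}\,{\rm d}u
\le\frac{3(1+\log K)}{d\gamma}\le\frac{21\Lambda L}{d\gamma}.
\end{equation}

Let $\Pi$ be the spectral projector for the eigenvalues of $T$ of modulus larger than $1/t$. The Laurent expansion of $R$ on $\Gamma_0$ and the residue theorem give
\[
(I-\Pi)T^m=\frac1{2\pi i}\int_{\Gamma_0}R(z)\frac{{\rm d}z}{z^{m+1}},\qquad
\Pi=-\frac1{2\pi i}\int_{\Gamma_1}R(z)\frac{{\rm d}z}z.
\]
Put $W=42\Lambda L/(d\gamma p)=2.1Le^L/\kappa$. By \eqref{expect}, Fubini's theorem, and Markov's inequality, the estimates
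\[
\frac1{2\pi t}\int_{\Gamma_0}\|QR(z)\|\,|{\rm d}z|\le W,\qquad
\frac1{2\pi}\int_{\Gamma_1}\|QR(z)\|\,|{\rm d}z|\le rNW
\]
hold together with probability at least $1-p$. The first implies $\|Q(I-\Pi)A_n^m\|\le W(2\rho/t)^m$ for all $m$. The second implies
\[
\|Q\Pi\|\le\kappa rNW\le3.15\Lambda Le^{-2L}\le\frac1{4\kappa},
\]
because $\Lambda\le e^L/(20\kappa)$.
\end{proof}

For $M=1$ and $\varepsilon=0$, the third step is the classical argument that the norm of a hyponormal operator equals its spectral radius \cite{St}.

\begin{lemma}\label{root}
Assume \eqref{drange}. Let $u\in\C^n$, $\theta>0$, and $L'\ge1$ satisfy $\|(A_n^*)^mu\|\le e^{L'}\theta^m\|u\|$ for all $m\ge1$. Then
\[
\|A_n^*u\|\le\exp\big(\sqrt{2L'\log M}\big)\,(e\theta+L'\varepsilon)\|u\|.
\]
\end{lemma}

\begin{proof}
Let $\|u\|=1$ and $a_j=\|(A_n^*)^ju\|$. By \eqref{drange},
\[
a_j^2=\langle A_n(A_n^*)^ju,(A_n^*)^{j-1}u\rangle\le(Ma_{j+1}+\varepsilon a_j)a_{j-1}.
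\]
Let $\epsilon_1=0$ and $\epsilon_{j+1}=\epsilon_j+M^{j-1}\varepsilon$. If $a_1>\epsilon_m$, then induction shows that $a_j>0$ and $a_j/a_{j-1}\ge(a_1-\epsilon_j)/M^{j-1}$ for $1\le j\le m$. Multiplying these inequalities, we find $a_m\ge(a_1-\epsilon_m)^mM^{-m(m-1)/2}$. In either case,
\begin{equation}\label{rootbd}
a_1\le M^{(m-1)/2}e^{L'/m}\theta+(m-1)M^{m-1}\varepsilon.
\end{equation}
Let $\mu=\log M$ and $s=\sqrt{2L'\mu}$. Choose $m=\lceil\min\{L',\sqrt{2L'/\mu}\}\rceil$, where the minimum is $L'$ if $\mu=0$. Then $m-1\le L'$, $(m-1)\mu\le s$, and $L'/m\le1+s/2$. Substitution into \eqref{rootbd} completes the proof.
\end{proof}

{\it Proof of Theorem \ref{main}.}
Assume that \eqref{powbd} holds and that $\ell\ge\ell_0$. Let $w$ be a unit vector with $Q_\ell w=w$, and let $u=(I-\Pi^*)w$. Taking adjoints in \eqref{powbd}, we obtain
\[
\|w-u\|\le\frac1{4\kappa},\qquad\frac34\le\|u\|\le\frac54,\qquad
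\|(A_n^*)^mu\|\le4Le^L(16\rho)^m\|u\|.
\]
Lemma \ref{root} applies with $\theta=16\rho$ and $L'=L+\log(4L)\le2L$. With $\mu=\log M$,
\[
\sqrt{2L'\mu}-\sqrt{2L\mu}\le\frac{\log(4L)}{\sqrt{2L}}\sqrt\mu\le1.05\sqrt\mu\le\mu+\log\frac43.
\]
Let $\Theta=\exp(\sqrt{2L\mu})$. Since $\|A_n\|\le\kappa\rho$, we conclude that
\[
\|A_n^*w\|\le\frac53M\Theta(16e\rho+2L\varepsilon)+\frac\rho4
\le M\Theta\Big(73\rho+\frac{10}3L\varepsilon\Big).
\]
Now \eqref{drange} shows that $\|A_nw\|$ is at most the right-hand side of \eqref{mainbd}. Take the supremum over $w$ and use \eqref{l0}. $~~\Box$

\begin{remark}\label{fewer}
{\rm The proof gives \eqref{mainbd} for all $\ell\ge3\Lambda+S+1$. When the large eigenvalues are well spaced, this saves the factor $L$; see Example 5.2.}
\end{remark}

\begin{remark}
{\rm Neither \eqref{drange} nor \eqref{sep} can be omitted. If $A_n=e_1e_2^T$ and $y_n=e_1$, then $\sigma_2=0$ and $d=1$, but $\K_\ell\subset{\rm span}\{e_1,\xi\}$, so $\mathbb Eh_\ell^2\ge1-1/(n-1)$ for all $\ell$. If an eigenvalue $\lambda$ has geometric multiplicity two, then there is a unit vector $w\perp b$ with $A_n^*w=\bar\lambda w$. It is orthogonal to every $\K_\ell$, and hence $h_\ell\ge|w^*A_nw|=|\lambda|$.}
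\end{remark}

We next show that the error factor and the step count in Theorem \ref{main} are sharp.

\begin{proposition}\label{sharp}
There are problems that satisfy the assumptions of Theorem \ref{main} with $\rho=1$, $\varepsilon=0$, $p=1/2$, and arbitrarily large $L$, and that have the following properties for every noise vector of norm $\delta$.
\begin{enumerate}
\item[(i)] For any prescribed $M>1$, the ratio $n/(\Lambda L)$ is arbitrarily large and
\[
h_\ell\ge c(M)\exp\big(\sqrt{2L\log M}\big)\qquad\mbox{for all }\ell<n,
\]
where $c(M)>0$ depends only on $M$.
\item[(ii)] For $M=1$ and any prescribed integer $k\ge2$, we have $k\le\Lambda\le6k$, and the error bound in \eqref{mainbd} fails for all $\ell\le\Lambda L/90$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $J$ be large and $n=J^5$. Define $A_ne_j=w_je_{j+1}$ with indices modulo $n$, where $w_j=M^{J-|j|}$ for $|j|\le J$ and $w_j=1$ otherwise. Neighboring weights differ by at most the factor $M$, so \eqref{drange} holds. By Lemma \ref{shiftlem} we may take $d=1/n$. Let
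\[
y_n=e_1,\qquad g=M^{J(J+1)/2},\qquad\delta=1/(4g\sqrt n).
\]
Then $\Lambda=O(J^2)$, $\kappa=M^J$, and $L=\frac12J^2\log M+O(J)$, with constants depending on $M$. Thus $\Lambda L=o(n)$ and $\exp(\sqrt{2L\log M})=O(M^J)$.

For $0\le j<n$ we have $A_n^je_1=\beta_je_{j+1}$ with $\beta_j=w_1\cdots w_j$. The norm of $A_n^j$ is the largest product of $j$ consecutive weights. In such a product the indices $-J,\dots,0$ contribute at most $g$, and the indices $1,\dots,J$ contribute at most $\beta_j$. Therefore
\[
\|A_n^jb/\beta_j-e_{j+1}\|\le g\delta=1/(4\sqrt n).
\]
Let $\ell<n$. Every $x=\sum_{j<\ell}c_jA_n^jb/\beta_j$ satisfies $\|x\|\ge\frac34\|c\|$ and $|e_0^Tx|\le\frac14\|c\|$. Hence $\|\Pl e_0\|\le1/3$, and
\[
h_\ell\ge\|A_nQ_\ell e_0\|\ge w_0\,e_0^TQ_\ell e_0\ge\tfrac89M^J.
\]

(ii) Let $C_m$ denote the cyclic shift on $\R^m$. For small $\delta$, let $n=\lfloor1/\delta\rfloor$ and
\[
A_n=(100I+\delta C_k)\oplus C_{n-k},
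\]
and let $y_n$ be a coordinate vector of the second block. The matrix is normal, and $k\le\Lambda\le6k$. The eigenvalues of the first block are at least $4\delta/k$ apart. Considering $|\zeta|\le1/202$ and $1/202<|\zeta|\le1/8$ separately, we see that $d=\delta/(101k)$ is admissible. Thus $L\le3\log(1/\delta)$ for small $\delta$, and it suffices to consider $\ell\le\frac k5\log(1/\delta)$.

Let $b_1$ be the first block of $b$, so that $\|b_1\|\le\delta$. Choose a unit vector $w$ in this block that is orthogonal to $C_k^jb_1$ for $0\le j\le k-2$. Let $f(z)=\sum_{j<\ell}c_jz^j$. By Cauchy's estimate, the Taylor coefficients of $f$ at $100$ are at most $101^\ell\|c\|$ in modulus. Hence $|w^Tf(A_n)b|\le2\delta^k101^\ell\|c\|$. The second block shows that $\|f(A_n)b\|\ge(1-\delta\sqrt\ell)\|c\|\ge\|c\|/2$. Consequently $\|\Pl w\|\le4\delta^k101^\ell\le4\delta^{0.07k}$. For small $\delta$ we obtain $h_\ell\ge99-101\|\Pl w\|>73$.
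\end{proof}

\section{The Arnoldi--Tikhonov method}\label{sec4}
We return to equation \eqref{eq} and regard $\Al$ and $\Pl$ as operators on $\X$. Fix $q>1$ and $c>0$. For each noise level $\delta$, let the discretization satisfy
\begin{equation}\label{mesh}
\|A-A_n\|\le\delta^q,\qquad3\le n\le\delta^{-c}.
\end{equation}
This is possible whenever the discretization error decays like a power of $n$. We assume one of the following:
\begin{enumerate}
\item[(a)] The matrix satisfies $\sigma_{n-1}(I-\zeta A_n)\ge\delta^c$ for $|\zeta|\le\delta^{-q}$.
\item[(b)] The matrix is subject only to \eqref{mesh}, and it is replaced by $A_n+\omega G$, where $\omega=\delta^{q+1/2}/(2n)$ and $G$ is a standard Gaussian matrix independent of the noise. The new matrix is again called $A_n$.
\end{enumerate}

\begin{remark}
{\rm In case (b), the matrix $G$ need not be formed. The Arnoldi vector $v_j$ is orthogonal to $v_1,\dots,v_{j-1}$ and depends on $G$ only through $Gv_1,\dots,Gv_{j-1}$. Thus $Gv_j$ is a standard Gaussian vector independent of the previous steps. It suffices to add $\omega$ times a new Gaussian vector to each matrix-vector product.}
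\end{remark}

\begin{theorem}\label{opbound}
Assume \eqref{range}, \eqref{decay}, \eqref{noise}, \eqref{mesh}, and either {\rm(a)} or {\rm(b)}. There are constants $C,\delta_0>0$, depending only on $a,c_0,M,c,q$ and an upper bound for $\|y\|$, with the following property. For $\delta\le\delta_0$, with probability at least $1-\delta$, we have $\|A-A_n\|\le2\delta^q$ and
\begin{equation}\label{opbd}
\|A-\Al\|\le E(\delta)\,(\ell^{-a}+\delta^q)\quad\mbox{for all }\ell\ge1,\qquad
E(\delta):=e^{C\sqrt{\log(1/\delta)}}.
\end{equation}
\end{theorem}

\begin{proof}
In case (b), apply Lemma \ref{perturb} with $\beta=c_0+1$, $\eta=\delta^q$, and $p=\delta/4$. Except with probability at most $\delta/2$, the perturbed matrix satisfies (a) with a larger constant $c$, and $\|A-A_n\|\le\varepsilon_n:=2\delta^q$. We condition on such a matrix and treat both cases together.

Let $1\le k\le k_*:=\lfloor(c_0/\varepsilon_n)^{1/a}\rfloor$ and $\rho=2c_0k^{-a}$. Since $\sigma_j(A_n)\le c_0j^{-a}+\varepsilon_n$, we have $\sigma_j(A_n)\le\rho$ for $j\ge k$, and
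\[
\Lambda\le1+\sum_{j<k}\log\big(2(k/j)^a\big)\le(a+1)k.
\]
Moreover, $1/(8\rho)\le\delta^{-q}$, so that \eqref{sep} holds with $d=\delta^c$. Take $p=\delta/(2k_*)$. Then $\Lambda$, $\kappa$, $1/d$, $1/\gamma$, and $1/p$ are bounded by fixed powers of $1/\delta$. Hence $L\le L_\delta:=C_1\log(1/\delta)$. Theorem \ref{main} and a union bound show that, except with probability at most $\delta/2$,
\[
h_\ell\le M^2\exp\big(\sqrt{2L_\delta\log M}\big)\big(146c_0k^{-a}+4(M+1)L_\delta\varepsilon_n\big)
\]
whenever $1\le k\le k_*$ and $\ell\ge6(a+1)kL_\delta$.

Given $\ell$, take the largest such $k$. Since $k+1$ violates one of the conditions, $k^{-a}\le C_2((L_\delta/\ell)^a+\varepsilon_n)$. If there is no such $k$, then $\ell<6(a+1)L_\delta$, and we use $h_\ell\le\|A_n\|\le C_2(L_\delta/\ell)^a$. Powers of $L_\delta$ are absorbed into $E(\delta)$. Finally, $\|A-\Al\|\le\varepsilon_n+h_\ell$.
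\end{proof}

In particular, the size $h_\ell=O(\delta)$ required in \cite[Corollary 4.6]{RR} is reached after $\delta^{-1/a-o(1)}$ steps. For smooth solutions, fewer steps suffice. Fix $\tau>1$ and consider
\begin{equation}\label{tik}
x_{\alpha,n,\ell}^\delta=\arg\min_{x\in\X_n}\big\{\|\Al x-y_n^\delta\|^2+\alpha\|x\|^2\big\},
\end{equation}
where $\alpha>0$ is determined by the discrepancy principle
\begin{equation}\label{discr}
\|\Al x_{\alpha,n,\ell}^\delta-y_n^\delta\|=\tau\delta.
\end{equation}
If $\|y_n^\delta\|\le\tau\delta$, then we set $x_{\alpha,n,\ell}^\delta=0$. The rule for $\alpha$ involves neither $h_\ell$ nor the norm of the solution. Once \eqref{opbd} is known, the argument is the standard one for regularized projection methods; cf.\ Plato and Vainikko \cite{PV}.

\begin{theorem}\label{rate}
Let the assumptions of Theorem \ref{opbound} hold, and let $\xh=(A^*A)^\nu v$ with $0\le\nu\le1/2$. For all sufficiently small $\delta$, the following holds with probability at least $1-\delta$. For every
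\begin{equation}\label{steps}
\ell\ge\delta^{-1/(a(2\nu+1))}E(\delta)^{2/a},
\end{equation}
the solution \eqref{tik}--\eqref{discr} is well defined and
\begin{equation}\label{ratebd}
\|x_{\alpha,n,\ell}^\delta-\xh\|\le(2\|v\|)^{1/(2\nu+1)}\big((\tau+2)\delta\big)^{2\nu/(2\nu+1)}.
\end{equation}
For $\nu=0$, that is, for arbitrary $\xh$, the error on this event is bounded by a function of $\delta$ that tends to zero with $\delta$.
\end{theorem}

\begin{proof}
We work on the event of Theorem \ref{opbound}. Put $\varepsilon_n=2\delta^q$ and $\eta=\|A-\Al\|$. By \eqref{opbd} and \eqref{steps}, $\eta=o(\delta^{1/(2\nu+1)})$ uniformly in $\ell$. Since $\Al$ vanishes on $\K_\ell^\perp$, we have $\|A(I-\Pl)\|\le\eta$. The interpolation inequality
\begin{equation}\label{interp}
\|(A^*A)^\nu w\|\le\|Aw\|^{2\nu}\|w\|^{1-2\nu}
\end{equation}
gives $\|(A^*A)^\nu(I-\Pl)\|\le\eta^{2\nu}$. Therefore $\|A(I-\Pl)\xh\|\le\eta^{2\nu+1}\|v\|$. Also, $\|y-y_n\|=\|(I-P_n)(A-A_n)\xh\|\le\varepsilon_n\|\xh\|$. For small $\delta$ it follows that
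\[
\|\Al\Pl\xh-y_n^\delta\|\le\delta+2\varepsilon_n\|\xh\|+\eta^{2\nu+1}\|v\|<\tau\delta.
\]
Hence \eqref{discr} has a unique solution $\alpha>0$ if $\|y_n^\delta\|>\tau\delta$. The vector $x=x_{\alpha,n,\ell}^\delta$ lies in $\K_\ell$, and comparison with $\Pl\xh$ in \eqref{tik} shows that $\|x\|\le\|\xh\|$. Thus, including the case $x=0$,
\begin{equation}\label{two}
\|x\|\le\|\xh\|,\qquad\|A(x-\xh)\|\le(\tau+1)\delta+2\varepsilon_n\|\xh\|\le(\tau+2)\delta.
\end{equation}
By \eqref{interp} and \eqref{two},
\[
\|x-\xh\|^2\le2\langle\xh-x,\xh\rangle\le2\|v\|\big((\tau+2)\delta\big)^{2\nu}\|x-\xh\|^{1-2\nu},
\]
which is \eqref{ratebd}. Since $A$ is injective, any sequence of vectors that satisfy \eqref{two} with $\delta\to0$ converges weakly to $\xh$. The first inequality of the last display makes the convergence strong. This proves the final statement.
\end{proof}

The rate \eqref{ratebd} is of optimal order for this source condition \cite{EHN}. The next result shows that the exponent in \eqref{steps} is optimal as well. It adapts to ill-posed problems the construction with a random orthogonal matrix that Derezi\'nski, Epperly, and Meyer \cite{DEM} use for linear systems.

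\begin{proposition}\label{lower}
Let $a>0$ and $0<\nu\le1/2$. Consider any method, possibly adaptive and randomized, that knows $y$ exactly and accesses $A$ only through $m$ products $x\mapsto Ax$. There are an injective normal operator on $\ell^2(\mathbb N)$ with $\sigma_j(A)\le j^{-a}$ and a solution $\xh=(A^*A)^\nu v$ with $\|v\|=1$ for which the error is at least $(4m)^{-2a\nu}/\sqrt2$ with probability at least $1/4$.
\end{proposition}

\begin{proof}
Let $k=4m$, let $U$ be a uniformly distributed orthogonal $k\times k$ matrix, and set
\[
A=k^{-a}U\oplus{\rm diag}(j^{-a})_{j>k},\qquad v=U^Te_1,\qquad\xh=k^{-2a\nu}v.
\]
Then $y$ does not depend on $U$. Condition on the internal randomness of the method. We may assume that it applies $U$ to $m$ orthonormal vectors, which span a space $\mathcal Z$. By invariance of the distribution of $U$, each answer is uniformly distributed on the unit sphere orthogonal to the previous answers. Thus $\mathcal W=U\mathcal Z$ is a uniformly distributed subspace. Given all answers, $U$ acts on $\mathcal Z^\perp$ as a uniformly distributed isometry onto $\mathcal W^\perp$; see also \cite[Theorem 3.1]{DEM}.

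The component $g$ of $v$ in $\mathcal Z^\perp$ therefore has a conditional distribution that is symmetric about zero, and $\|g\|^2=1-\|P_{\mathcal W}e_1\|^2$. The output and the component of $v$ in $\mathcal Z$ are determined by the answers. Hence the error is at least $k^{-2a\nu}\|g\|$ with conditional probability at least $1/2$. Since $\mathbb E\|P_{\mathcal W}e_1\|^2=1/4$, we have $\|g\|^2\ge1/2$ with probability at least $1/2$. The assertion thus holds on average over $U$, and so for some $U$.
\end{proof}

An error $O(\delta^{2\nu/(2\nu+1)})$ with probability greater than $3/4$ on this class therefore requires at least a constant times $\delta^{-1/(a(2\nu+1))}$ products. Projection onto a suitable basis attains this number when such a basis is known \cite{BHOT,PV}. By Theorem \ref{rate}, the Arnoldi process finds a nearly equally good subspace from the data.

\section{Examples}\label{sec5}
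We apply the results to two model problems and compare them with numbers reported in \cite{RR}.

Example 5.1. Consider the operator \eqref{shift}. Let $\X_n={\rm span}\{e_j:|j|\le m\}$ with $m=\lceil\delta^{-q/a}\rceil$, and let $A_n=P_nAP_n$. Then \eqref{mesh} holds. The matrix is a cyclic weighted shift with one zero weight, so Lemma \ref{shiftlem} gives condition (a). No perturbation of the matrix is needed.

The solution $\xh=e_0$ satisfies the source condition with $\nu=1/2$. With the data $e_1$ or $e_1+\delta e_2$, every vector in every Krylov subspace has error at least $1$. With the data \eqref{noise}, Theorem \ref{rate} shows that the unmodified method has error $O(\delta^{1/2})$ after $\delta^{-1/(2a)-o(1)}$ steps, with probability at least $1-\delta$. The matrix $A_n$ is nilpotent and $\Pi=0$, so the convergence is not explained by the approximation of dominant eigenvectors. $~~\Box$

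Example 5.2. Let $A_n$ be symmetric with eigenvalues $\pm j^{-a}$, $1\le j\le n$, where each sign is arbitrary. Then $M=1$ and $\varepsilon=0$. For $\rho=k^{-a}$ we have $\Lambda=O(k)$, $N<k$, and $z_j=\pm2(j/k)^a$. With $a'=\max\{a,1\}$,
\[
|z_i-z_j|\ge c_a(|i-j|/k)^{a'},\qquad i,j\le N.
\]
Hence \eqref{sep} holds with $d$ equal to a constant times $k^{-a'}$. If $z_j$ is the point closest to $z$, then $|z-z_i|\ge|z_i-z_j|/2$. Therefore \eqref{S} satisfies $S\le3L+O(k)$. We apply Remark \ref{fewer} with $k$ proportional to $\ell$. For each $\ell$ with $C_a\log(1/(\gamma p))\le\ell<n$, we obtain
\[
\sigma_{\ell+1}(A_n)\le h_\ell\le C_a\,\sigma_{\ell+1}(A_n)
\]
with probability at least $1-p$. The constant $C_a$ does not depend on $n$, $y_n$, or the noise level. $~~\Box$

Example 5.3. Two discretizations of the Phillips equation are tested in \cite{RR}. The Galerkin matrix is symmetric. For $n=1000$, the reported $h_\ell$ falls from $1.76\cdot10^{-2}$ at $\ell=20$ to $2.38\cdot10^{-3}$ at $\ell=40$, and it hardly changes with $n$ or the noise level. The Nystr\"om matrix differs from a symmetric matrix in its first and last columns, because of the trapezoidal weights. It satisfies \eqref{drange} with $M=1$ and $\varepsilon=O(n^{-1/2})$. Here the reported values of $h_{20}$ are $0.114$, $0.0815$, and $0.0578$ for $n=1000$, $2000$, and $4000$. They are nearly proportional to $n^{-1/2}$, and they barely decrease with $\ell$. These two patterns correspond to the terms $\rho$ and $\varepsilon$ in \eqref{mainbd}. The comparison is qualitative only, since we have not verified \eqref{sep} for these matrices. $~~\Box$

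\section{Conclusion and extensions}\label{sec6}
Under the range condition \eqref{range} and the separation condition \eqref{sep}, random noise in the data makes the Arnoldi approximation nearly as accurate as a truncated singular value decomposition. Theorem \ref{main} and Proposition \ref{sharp} determine the worst-case loss in accuracy and in the number of steps. For polynomially decaying singular values and the discretizations of Section \ref{sec4}, this gives an a priori error estimate for the Arnoldi--Tikhonov method with a nearly optimal number of operator applications.

The results do not cover operators such as Volterra integration, for which \eqref{range} fails, although Proposition \ref{powers} does not require that condition. We also have not treated rounding errors, block Arnoldi methods, or an a posteriori choice of $\ell$. For a fixed elliptic operator, the factor $E(\delta)$ may be improvable, since the matrices of Proposition \ref{sharp} vary with the noise level.

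\end{document}
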